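# ON THE SPECTRA OF BEHAVIOURALLY CORRECT AND ALMOST EVERYWHERE IDENTIFICATION OF RECURSIVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Klette [9] measured a type of identification by its *spectrum*. This consists of the 1-degrees of those index sets of identifiable function sets which are reducible to the index set of every identifiable superset. For identification in the limit the spectrum lies below the boundedness problem, hence inside $\Sigma_3\cap\Pi_3$. We study two classical relaxations of this type: behaviourally correct identification with at most $a\in N$ anomalies ($\mathrm{BC}^a$), and almost everywhere identification ($\mathrm{GN}^*$).

(A) The spectrum of $\mathrm{BC}^a$ contains the $\Sigma_3$-complete degree. Up to limiting recursive equivalence, it consists of *all* non-empty $\Sigma_3$ index sets of recursive function sets. The same holds for $\mathrm{GN}^*$ up to Turing equivalence.

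(B) Functionals which bound Gödel numbers in the limit show that the first statement fails for 1-equivalence, and the second for limiting recursive equivalence. In particular, every set in $\mathrm{GN}^*$ has a superset in $\mathrm{GN}^*$ whose index set is $\Sigma_3$ but not $\Sigma_3$-complete. Yet for one natural set the index sets of all such supersets have Turing degree $\mathbf 0'''$.

## 1. Introduction

The notation follows [9] and [12]. $\mathcal R$ is the set of total recursive functions on $N$, $\varphi$ is a Gödel numbering, and $D_z$ is the domain of $\varphi_z$. The pairing function $\tau$ has inverses $\pi_1,\pi_2$, and $g^t$ is the code of $g(0),\dots,g(t)$.

A *strategy* is a function $F\in\mathcal R$. Its *limiting recursive functional* is the partial mapping $\boldsymbol F(g)=\lim_t F(g^t)$. We write $\psi=^a g$ if $\psi(x)$ is undefined or different from $g(x)$ for at most $a$ arguments, and $\psi=^*g$ if this happens for finitely many.

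**Definition 1.** For a strategy $F$ and $a\in N$ let
$$\mathrm{BC}^a(F)=_{\rm df}\{g\in\mathcal R\mid \varphi_{F(g^t)}=^a g\text{ for almost all }t\},$$
$$\mathrm{GN}^*(F)=_{\rm df}\{g\in\mathcal R\mid \boldsymbol F(g)\text{ is defined and }\varphi_{\boldsymbol F(g)}=^*g\}.$$
The classes $\mathrm{BC}^a$ and $\mathrm{GN}^*$ consist of the subsets of such sets. Requiring $\varphi_{\boldsymbol F(g)}=g$ gives the class GN.

These types go back to Barzdin' [1], Blum and Blum [3], and Case and Smith [5], who write EX for GN. Correcting each hypothesis by the data already read, one obtains

(1) $\mathrm{GN}\subseteq\mathrm{GN}^*\subseteq\mathrm{BC}^0\subseteq\mathrm{BC}^1\subseteq\cdots$.

Let $\Omega U=\{z\mid\varphi_z\in U\}$ and $\Theta N=\Omega\mathcal R$, and let Bound be the set of bounded functions in $\mathcal R$. By padding, reductions to index sets can always be made injective.

**Definition 2** (cf. [9]). A non-empty set $U$ in a class $\mathcal U$ is *minimal* in $\mathcal U$ if $\Omega U\le_1\Omega V$ whenever $U\subseteq V\in\mathcal U$. The *spectrum* $\mathrm{Sp}(\mathcal U)$ is the set of 1-degrees $d_1(\Omega U)$ of the minimal sets.

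We use two effective operations on programs.

*Restricting* a function by a $\Pi_2$ condition leaves it unchanged if the condition is true, and makes its domain finite otherwise. In particular, $\Theta N\le_1\Omega U$ for $\emptyset\ne U\subseteq\mathcal R$.

*Switching* from $\psi$ to $\chi$ upon a $\Sigma_1$ event is defined as follows. On input $t$, search $t$ steps for the event, and then continue the search in parallel with the computation of $\psi(t)$. If the event is found first, compute $\chi(t)$; otherwise output $\psi(t)$. The result is $\psi$ if the event never occurs. If it occurs and $\chi$ is total, the result is a total finite variant of $\chi$.

Klette [9, Theorem 1] proved the first of the following bounds. The second follows by counting quantifiers in Definition 1.

(2) If $U$ is minimal in GN, then $\Theta N\le_1\Omega U\le_1\Omega\mathrm{Bound}$.

(3) If $U$ is minimal in $\mathrm{GN}^*$ or in $\mathrm{BC}^a$, then $\Omega U\in\Sigma_3$.

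**Definition 3.** $A\le_{\lim}B$ means that $A=\lambda^{-1}(B)$ for a function $\lambda$ partial recursive in $\emptyset'$. The associated *limiting recursive equivalence* is denoted by $\equiv_{\lim}$.

(4) $A\le_{\lim}\Theta N$ iff $A$ is the intersection of a $\Sigma_2$ set and a $\Pi_2$ set iff $A\le_1\Omega\mathrm{Bound}$.

Indeed, $\lambda^{-1}(\Theta N)$ is the intersection of the domain of $\lambda$ with the $\Pi_2$ set $\{x\mid\forall y[\lambda(x)=y\to y\in\Theta N]\}$. To reduce $\{x\in P\mid D_{f(x)}\text{ is finite}\}$, where $P\in\Pi_2$, to $\Omega\mathrm{Bound}$, count the elements enumerated into $D_{f(x)}$ and restrict by "$x\in P$". The other implications are immediate. Thus the whole segment in (2) lies in a single class of $\equiv_{\lim}$. Our subject is what happens beyond it.

**Example 1.** Let $\emptyset\ne Z\subseteq\mathcal R$. Let $Z^+$ consist of the total functions which are almost everywhere equal to a constant $n\in\Omega Z$. Then $Z^+$ is closed under finite variants, and

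(5) $\Omega Z\le_1\Omega Z^+\le_{\lim}\Omega Z$.

For the second reduction, use $\emptyset'$ to search for the eventual value $n$ of $\varphi_v$, and restrict $\varphi_n$ by "$v\in\Theta N$".

**Example 2** [5]. The set $V_0^*=_{\rm df}\{g\in\mathcal R\mid\varphi_{g(0)}=^*g\}$ lies in $\mathrm{GN}^*$.

Besides [9], the closest earlier work is that of Brandt [4]. She showed that every set of partial recursive functions identifiable in the limit has an identifiable superset with index set in $\Sigma_3\cap\Pi_3$. By Theorems 1 and 2 below, no such bound holds for $\mathrm{BC}^a$ or $\mathrm{GN}^*$. Beros [2] classified a different kind of index set, namely the set of codes of learnable families.

Several ingredients of our proofs are known. Holding arguments open against a strategy comes from [5], and the passage from prediction to behaviourally correct identification from Podnieks [11]. Reading $\varphi_z$ only up to $z$ is Friedberg's device [7]; see also [8]. Lemma 3 uses the amalgamation of programs below a bound [6]. The self-referential programs in the proof of Theorem 3 are modelled on proofs of the continuity theorem of [10].

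## 2. Index sets

**Theorem 1.** *Let $\emptyset\ne Z\subseteq\mathcal R$ be closed under finite variants, with $\Omega Z\in\Sigma_3$. There is a set $U\in\mathrm{BC}^0$ with $\Omega U\equiv_1\Omega Z$ which is minimal in $\mathrm{BC}^a$ for every $a\in N$.*

**Theorem 2.** *For every $S\in\Sigma_3$ there is a set $U\in\mathrm{GN}^*$ with $\Omega U\equiv_T S\oplus\emptyset''$ which is minimal in $\mathrm{GN}^*$ and in $\mathrm{BC}^a$ for every $a\in N$.*

Both proofs use the following construction, which we call a *column*. Its data are numbers $c,e$ and a uniformly recursively enumerable sequence of sets $Y_u$, $u\in N$. Let $Y_{u,s}\subseteq\{0,\dots,s\}$ be the part of $Y_u$ enumerated by stage $s$. Put $G=\varphi_{\pi_1(e)}$ and $a=\pi_2(e)$; we say that $e$ *codes* $(G,a)$. Divide $N$ into consecutive intervals $I_0,I_1,\dots$ of length $2a+1$.

We build strings $\sigma_0\subset\sigma_1\subset\cdots$, starting with the one-term string $\sigma_0=c$. Write $g_{k,u}$ for the function $\sigma_k\,(u+4)\,0^\omega$.

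*Stage $s$.* Let $\sigma_k$ be the current string. Look for $u,j\le s$ such that

- $\min I_j>|\sigma_k|$ and $j\notin Y_{u,s}$;
- within $s$ steps, $G$ gives a hypothesis on the values of $g_{k,u}$ below $\min I_j$, and this hypothesis halts on at least $a+1$ arguments in $I_j$.

If there is such a pair, take the least. Let $\sigma_{k+1}$ be $g_{k,u}$ on $I_0\cup\dots\cup I_s$, with the values on $I_j$ replaced by values from $\{1,2\}$ which contradict those halting computations.

If there is none, then for every $u$ and every $j\in Y_{u,s}$ with $\min I_j>|\sigma_k|$, *release* the arguments in $I_j$ for $(k,u)$.

The column is *infinite* if all $\sigma_k$ get defined, and their union is then its *limit*. Otherwise it is *finite*, and we write $g_u=g_{k,u}$ for the last $k$. Since an interval is altered only while $j\notin Y_{u,s}$, we have

(6) If $x$ is released for $(k,u)$, and $\sigma_{k+1}$ is later defined by means of the same $u$, then $\sigma_{k+1}(x)=0$.

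**Lemma 1.**

(a) *Suppose $G$ is total. The limit of an infinite column is not in $\mathrm{BC}^a(G)$. If the column is finite and $Y_u$ is coinfinite, then $g_u\notin\mathrm{BC}^a(G)$.*

(b) *Uniformly in the data there is a strategy which $\mathrm{BC}^0$-identifies the limit if the column is infinite, and every $g_u$ with cofinite $Y_u$ if it is finite.*

(c) *If $Y_{u,s}$ does not depend on $u$, then uniformly in the data there is a partial recursive $\psi$ such that $\psi=^*g$ for every function $g$ named in* (b).

*Proof.* (a) Each new string makes one more hypothesis wrong at $a+1$ arguments. This proves the first claim. Now let the column be finite. For every sufficiently large $j\notin Y_u$, the hypothesis given on $g_u$ just before $I_j$ halts on at most $a$ arguments of $I_j$. It is therefore undefined on at least $a+1$.

(b) Given a string $\rho$, predict its next value by running the column until one of two things happens:

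- some $\sigma_k$ properly extends $\rho$; then predict $\sigma_k(|\rho|)$;
- $|\rho|$ is released for some $(k,u)$ with $\rho\subset g_{k,u}$; then predict $0$.

Along the limit of an infinite column a prediction is always made. It is correct in the first case, and by (6) also in the second. Along $g_u$, with a finite column and cofinite $Y_u$, almost all predictions are made by the second case and are correct. Let the hypothesis on $\rho$ be the program which extends $\rho$ by iterated prediction. Almost all these hypotheses are correct.

(c) Let $\psi$ be the union of the $\sigma_k$, together with the value $0$ at all released arguments. An argument released for one $u$ is now released for all $u$, so $\psi$ is single-valued by (6). It equals the limit of an infinite column. In a finite column with cofinite $Y_u$, it has the value $0$ almost everywhere. ∎

Suppose now that for each $c$ we have a column starting with $c$, whose other data depend recursively on $c$. If column $c$ is finite, denote its last string by $\sigma^c$ and its functions $g_u$ by $g[c,u]$. Let $m(c)$ be the least number which exceeds both

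- the stage at which $\sigma^c$ was defined, and
- all defined values $\varphi_z(|\sigma^c|)$ with $z\le|\sigma^c|$.

Then $m$ is partial recursive in $\emptyset'$, its domain is the set of finite columns, and

(7) If $u\ge m(c)$, every Gödel number of $g[c,u]$ exceeds $|\sigma^c|$.

For a recursive function $\kappa$ and a set $X\subseteq N$, let $U(X)$ consist of

(i) the limits of the infinite columns;

(ii) the functions $g[c,u]$ such that column $c$ is finite, $u\ge m(c)$ and $\kappa(c,u)\in X$;

(iii) the *marked* functions $\rho\,3\,0^\omega$, where $\rho$ is non-empty and has no value $3$ at a positive argument.

Functions of kinds (i) and (ii) never take the value $3$ at a positive argument. So any strategy for them can be made to identify the marked functions as well.

**Lemma 2.** *There are $P\in\Pi_2$, $Q\in\Sigma_1$ and a partial recursive $h$ such that*
$$\Omega U(X)=\{z\in P\mid z\in Q\ \text{ or }\ h(z)\in X\}.\tag{8}$$

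*Proof.* Put $P=\Omega U(N)$. Let $z\in Q$ if $\varphi_z$ takes the value $3$ at a positive argument, or if column $\varphi_z(0)$ has a string of length at least $z$.

To see that $P\in\Pi_2$, use $\emptyset'$ to reject $z$ if $c=\varphi_z(0)$ is undefined, and otherwise to distinguish three cases.

- $\varphi_z$ takes the value $3$ at a positive argument. Find such an argument. That $\varphi_z$ is marked there is a $\Pi_2$ condition.
- It does not, but column $c$ has a string of length at least $z$. By (7), $z\in P$ iff all $\sigma_k$ are defined and contained in $\varphi_z$. This is $\Pi_2$.
- $z\notin Q$. Then the column is finite, and $\emptyset'$ finds $\sigma^c$ and $m(c)$. Now $z\in P$ iff $u=\varphi_z(|\sigma^c|)-4$ is defined, $u\ge m(c)$ and $\varphi_z=g[c,u]$. This is $\Pi_2$.

So $P$ is reducible to $\Theta N$ by a total $\emptyset'$-recursive function, and hence $P\in\Pi_2$.

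Let $z\in P$. By (7), $z\notin Q$ exactly when $\varphi_z$ is of kind (ii). In that case $c=\varphi_z(0)$, and $u+4$ is the last non-zero value among $\varphi_z(0),\dots,\varphi_z(z)$. Let $h$ compute $c$ and $u$ in this way and return $\kappa(c,u)$. ∎

For each $S\in\Sigma_3$ there is a recursive $y$ such that $n\in S$ iff $D_{y(n)}$ is cofinite [12]. We use this notation in the next two proofs.

*Proof of Theorem 1.* Put $S=\Omega Z$. Give column $c$ the data $e=c$ and $Y_u=D_{y(u)}$. Let $\kappa(c,u)=u$ and $U=U(S)$. A strategy can read $c$ from the first value, so $U\in\mathrm{BC}^0$ by Lemma 1(b).

Given $z$, switch from $\varphi_{h(z)}$ to a fixed member of $Z$ upon the event $z\in Q$, and restrict by "$z\in P$". Here $\varphi_{h(z)}$ is empty if $h(z)$ is undefined. By (8) and closure under finite variants, the resulting function is in $Z$ iff $z\in\Omega U$. Hence $\Omega U\le_1S$.

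Let $U\subseteq V\subseteq\mathrm{BC}^a(G)$, and let $e$ code $(G,a)$. Column $e$ is finite, since otherwise its limit would lie in $U-\mathrm{BC}^a(G)$. Let $u\ge m(e)$. If $u\in S$, then $g[e,u]\in U$. If $u\notin S$, then $g[e,u]\notin V$ by Lemma 1(a). Treating the finitely many other $u$ by a table, we get $S\le_1\Omega V$. The case $V=U$ gives $\Omega U\equiv_1S$. ∎

*Proof of Theorem 2.* Give column $c=\tau(e,n)$ the data $e$ and $Y_u=D_{y(n)}$ for all $u$. Define
$$b(n)=\max\bigl(\{0\}\cup\{m(\tau(e,n))\mid e\le n,\ m(\tau(e,n))\text{ is defined}\}\bigr).$$
The relation $u\ge b(n)$ is $\Pi_2$, and $b\le_T\emptyset''$. Put
$$\kappa(\tau(e,n),u)=\tau(n,u),\qquad X=\{\tau(n,u)\mid n\in S,\ u\ge b(n)\},\qquad U=U(X).$$
By Lemma 1(c), $U\in\mathrm{GN}^*$.

Let $U\subseteq V\subseteq\mathrm{BC}^a(G)$, and let $e$ code $(G,a)$. As before, all columns $\tau(e,n)$ are finite, and

(9) For $n\ge e$ and $u\ge b(n)$: $\ n\in S$ iff $g[\tau(e,n),u]\in V$.

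We reduce $\Omega U$ to $\Omega V$. Given $z$, compute a function $f$ as follows. Wait until $z$ appears in $Q$ or $h(z)=\tau(n,u)$ is computed.

- If the former happens first, or if $n<e$, let $f=0\,3\,0^\omega$.
- Otherwise let $\sigma$ be the string current in column $\tau(e,n)$ after stage $u$. Output $\sigma$, then $u+4$, then zeros. Insert a single $3$ if and when $z$ appears in $Q$.

Restrict $f$ by the condition
$$z\in P\ \ \&\ \ \bigl[z\in Q\ \text{ or }\ \bigl(h(z)=\tau(n,u)\text{ is defined},\ u\ge b(n),\text{ and }(n\ge e\text{ or }n\in S)\bigr)\bigr].$$
It involves only finitely many values of $S$, so it is $\Pi_2$.

If the condition fails, then $z\notin\Omega U$ by (8), and the restricted function is not total. Suppose it holds. If $z\in Q$ or $n<e$, then $z\in\Omega U$ and $f$ is marked, so $f\in V$. In the remaining case $u\ge b(n)\ge m(\tau(e,n))$. Then $\sigma$ is the last string of its column and $f=g[\tau(e,n),u]$. By (8) and (9), $z\in\Omega U$ iff $n\in S$ iff $f\in V$.

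Thus $U$ is minimal in every $\mathrm{BC}^a$, and by (1) also in $\mathrm{GN}^*$. Formula (8) gives $\Omega U\le_TS\oplus\emptyset''$. The converse follows from $\Theta N\le_1\Omega U$ and from (9) with $V=U$ and $u=b(n)$. ∎

Together with (3) and (5), the two theorems yield

**Conclusion 1.** *Let $a\in N$.*

(a) *The $\Sigma_3$-complete degree is the greatest element of $\mathrm{Sp}(\mathrm{BC}^a)$.*

(b) *For $\emptyset\ne Z\subseteq\mathcal R$, there is a set $U$ minimal in $\mathrm{BC}^a$ with $\Omega U\equiv_{\lim}\Omega Z$ iff $\Omega Z\in\Sigma_3$.*

(c) *The Turing degrees represented in $\mathrm{Sp}(\mathrm{GN}^*)$, and likewise in $\mathrm{Sp}(\mathrm{BC}^a)$, are exactly the degrees $\ge\mathbf 0''$ which are recursively enumerable in $\mathbf 0''$.*

## 3. Functionals

We turn to the degrees which the spectra omit. For $S\subseteq N$ let $Z_S=_{\rm df}\{n\,0^\omega\mid n\in S\}$.

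**Theorem 3.** *Let $\mathcal U$ be $\mathrm{GN}^*$ or $\mathrm{BC}^a$, $a\in N$. If $S$ is immune and $d_1(\Omega Z_S)\in\mathrm{Sp}(\mathcal U)$, then $S\le_1\Omega\mathrm{Bound}$.*

**Theorem 4.** *Let $A=N-\Omega\mathrm{Bound}$.*

(a) *Every $U\in\mathrm{GN}^*$ has a superset $V\in\mathrm{GN}^*$ with $\Omega V\in\Sigma_3$ and $A\not\le_1\Omega V$.*

(b) *If $U$ is minimal in $\mathrm{GN}^*$, then $A\not\le_{\lim}\Omega U$.*

(c) *If $Z\subseteq\mathcal R$ is closed under finite variants and $\Omega\mathrm{Bound}<_1\Omega Z$, then $d_1(\Omega Z)\notin\mathrm{Sp}(\mathrm{GN}^*)$.*

Both theorems rest on one way of enlarging an identifiable set. For a limiting recursive functional $\boldsymbol B$ put
$$M(\boldsymbol B)=_{\rm df}\{g\in\mathcal R\mid\boldsymbol B(g)\text{ is defined and }g=\varphi_i\text{ for some }i\le\boldsymbol B(g)\}.$$
A *wrong value* of a program is a defined value which differs from that of $g$. If $F$ identifies $U$ in the sense of $\mathcal U$, define a set $C\supseteq U$ of total functions as follows.

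- For $\mathrm{BC}^a$: $g\in C$ iff almost all hypotheses $F(g^t)$ have at most $a$ wrong values.
- For $\mathrm{GN}^*$: $g\in C$ iff $\boldsymbol F(g)$ is defined and has finitely many wrong values.

In both cases $C\in\Sigma_2^{(\rm fn)}$. A $\Sigma_2^{(\rm fn)}$ statement about a total function $\varphi_v$ translates into a $\Sigma_2$ statement about $v$. Therefore

(10) $\Omega C\le_{\lim}\Theta N$ and $\Omega(C\cap M(\boldsymbol B))\le_{\lim}\Theta N$.

For the second reduction, search with $\emptyset'$ for a witness to $\varphi_v\in C$ and for the value $\boldsymbol B(\varphi_v)$. Then assert that $\varphi_v$ is total and has a Gödel number not exceeding that value.

**Lemma 3.** *If $\boldsymbol B$ is defined on all of $U$, then $U\cup(C\cap M(\boldsymbol B))\in\mathcal U$.*

*Proof.* On $g^t$, collect the program $F(g^t)$ and all programs $i\le B(g^t)$ which do not contradict $g^t$ within $t$ steps. The new hypothesis runs these programs in parallel and returns the first value obtained.

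Suppose $\boldsymbol B(g)$ is defined. For large $t$, the added programs are exactly the $i\le\boldsymbol B(g)$ with $\varphi_i\subseteq g$. The new hypothesis then has a wrong value only where $F(g^t)$ has one. It is defined wherever $F(g^t)$ is, and everywhere if $g\in M(\boldsymbol B)$. Finally, the new hypotheses converge if those of $F$ do. ∎

*Proof of Theorem 3.* Let $U$ be minimal in $\mathcal U$, with $\Omega U\equiv_1\Omega Z_S$. Then $S\le_1\Omega U$, and there are $P\in\Pi_2$ and a partial recursive $h$ with
$$\Omega U=\{z\in P\mid h(z)\in S\}.$$
By the recursion theorem there is a recursive function $z=z(v,w,n)$ such that
$$\varphi_z(t)=\begin{cases}\varphi_w(t)&\text{if }h(z)\text{ halts within }t\text{ steps with a value}\ge n,\\ \varphi_v(t)&\text{otherwise.}\end{cases}$$

*Step 1: the functional.* A *candidate* is a pair $(v,n)$ with $v=\varphi_j(n)$ for some $j\le n$. There are finitely many candidates for each $n$. A total function $g$ *$k$-confirms* the candidate $(v,n)$ if, for each $w\le k$,

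- $h(z(v,w,n))$ halts, say in $l$ steps, with a value $\ge n$, and
- $\varphi_v(t)=g(t)$ for all $t<l$.

This relation is recursively enumerable in $g$. Reading $g$, form a list: whenever it has $k$ entries, search for a new candidate which $g$ $k$-confirms, and append it. Let $B(g^t)$ be the largest $v$ listed within $t$ steps, or $0$ if there is none.

Let $g=\varphi_w\in U$. For each entry $(v,n)$ after the first $w$ we have $\varphi_{z(v,w,n)}=g$. Hence $h(z(v,w,n))$ is an element of $S$ which is at least $n$. An infinite list would thus give an infinite recursively enumerable subset of $S$. So the list is finite. Consequently $\boldsymbol B(g)$ is defined, and the list contains every candidate which $g$ $k$-confirms for all $k$.

By Lemma 3, $V=U\cup(C\cap M(\boldsymbol B))$ is in $\mathcal U$.

*Step 2: a reduction which almost avoids $V-U$.* For recursive $r$, let $H_r$ be the set of functions $\varphi_{r(n)}$ lying in $V-U$. If $r$ reduces $S$ to $\Omega(U\cup E)$, where $E\subseteq V-U$, then $r$ determines $E\cap H_r$. For infinite $H_r$, these sets $E$ therefore form a nowhere dense subset of $2^{V-U}$.

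By Baire's theorem, some $E$ lies in none of these countably many subsets. By minimality, some recursive $r=\varphi_j$ reduces $S$ to $\Omega(U\cup E)$. For this $r$ the set $H_r$ is finite.

*Step 3: $S\le_{\lim}\Theta N$.* With oracle $\emptyset'$ we turn $n$ into a $\Pi_2$ statement equivalent to $n\in S$; the procedure may diverge when $n\notin S$. For $n<j$ use a table. For $n\ge j$ put $v=r(n)$, so that $(v,n)$ is a candidate. The oracle decides which of the following cases is the first to apply.

*Case 1: $\varphi_v$ is contained in a member of $H_r$.* Then $\varphi_v\notin U$. So $n\in S$ iff $\varphi_v$ belongs to the finite set $E\cap H_r$, which is a $\Pi_2$ condition.

In the other two cases $\varphi_v\notin V-U$. Hence $n\in S$ iff $\varphi_v\in U$ iff $\varphi_v\in V$.

*Case 2: for some $w$, the number $z=z(v,w,n)$ satisfies $h(z)=n'<n$.* Then $\varphi_z=\varphi_v$, so $n\in S$ iff $z\in P$ and $n'\in S$. Apply the procedure to $n'$ and add the conjunct $z\in P$.

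*Case 3: there is no such $w$.* We claim that $n\in S$ iff $\varphi_v\in C\cap M(\boldsymbol B)$, so that (10) applies. The implication from right to left is clear. Suppose $\varphi_v\in U$. If $h$ diverged on some $z=z(v,w,n)$, we would have $\varphi_z=\varphi_v\in U$, contrary to the choice of $h$. So all these computations halt, with values $\ge n$. Then $\varphi_v$ $k$-confirms $(v,n)$ for every $k$. By Step 1, $v\le\boldsymbol B(\varphi_v)$, which proves the claim.

The recursion in Case 2 decreases $n$, so the procedure is correct. By (4), $S\le_1\Omega\mathrm{Bound}$. ∎

**Conclusion 2.** *Let $Z\subseteq\mathcal R$, $\Omega Z\in\Sigma_3$ and $\Omega Z\not\le_1\Omega\mathrm{Bound}$. Among the index sets of recursive function sets which are $\equiv_{\lim}\Omega Z$, one has its degree in every $\mathrm{Sp}(\mathrm{BC}^a)$. Another has its degree in no $\mathrm{Sp}(\mathrm{BC}^a)$ and not in $\mathrm{Sp}(\mathrm{GN}^*)$.*

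*Proof.* The first is $\Omega Z^+$. For the second, let $k_0<k_1<\cdots$ list the complement of a simple set, and put $S=\{k_z\mid z\in\Omega Z\}$. Then $S$ is immune and $\Omega Z\le_{\lim}S\le_1\Omega Z_S$. Conversely, given $v$, search with $\emptyset'$ for $z$ with $\varphi_v(0)=k_z$, and restrict $\varphi_z$ by "$\varphi_v=k_z0^\omega$". This shows $\Omega Z_S\le_{\lim}\Omega Z$. By (4), $S\not\le_1\Omega\mathrm{Bound}$, so Theorem 3 applies. ∎

*Proof of Theorem 4.* Let $U\subseteq\mathrm{GN}^*(F)$, and let $C$ be the set attached to $F$ above. We construct a superset $V$ depending on a total $\emptyset'$-recursive function $\lambda$. For (a) and (c), $\lambda$ will be the identity.

Let $\gamma(n)$ be the largest defined value $\varphi_i(\lambda(\varphi_j(n)))$ with $i,j\le n$, or $0$ if there is none. Since $\gamma\le_T\emptyset'$, it has a recursive approximation $\gamma_t$. Put
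$$\beta_t(n)=\max\bigl(\{n\}\cup\{\gamma_{t'}(n')\mid t'\le t,\ n'\le n\}\bigr),\qquad \beta(n)=\lim_t\beta_t(n).$$
The function $\beta$ is total and non-decreasing. It dominates $r\circ\lambda\circ s$ for all recursive $r,s$.

Let $\nu(g^t)$ be the maximum, over $t'\le t$, of the following three numbers:

- the hypothesis $F(g^{t'})$;
- the number of changes of hypothesis up to $t'$;
- the number of wrong values of $F(g^{t'})$ found within $t'$ steps at arguments $\le t'$.

This non-decreasing sequence is bounded iff $g\in C$. Put $B(g^t)=\beta_t(\nu(g^t))$, which is also non-decreasing in $t$. For $g\notin C$ it tends to infinity. For $g\in C$ it converges, and $\boldsymbol B(g)\ge\beta(\boldsymbol F(g))$. By Lemma 3,
$$V=\mathrm{GN}^*(F)\cup M(\boldsymbol B)$$
lies in $\mathrm{GN}^*$. Moreover $V\subseteq C$ and $\Omega V\in\Sigma_3$.

Call $v$ *caught* if $B(\varphi_v^t)$ is defined and at least $v$ for some $t$. This is a $\Sigma_1$ property, and the definitions give

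(11) If $v$ is caught, then $v\in\Omega V$ iff $v\in\Omega C$.

(12) If $\varphi_v$ is total and $v$ is not caught, then $\varphi_v\in C$ and $v>\beta(\boldsymbol F(\varphi_v))$.

**Lemma 4.** *There is a $\Sigma_2$ predicate $R$ of finite sequences with the following property. If $v_n\le\beta(n)$ for almost all $n$, and*
$$v_n\in\Omega V\iff R(v_0,\dots,v_n)\qquad\text{for all }n,$$
*then some $v_n$ is caught.*

*Proof.* Write $f_n=\varphi_{v_n}$. Consider the statement

(13) $\boldsymbol B(f_n)$ is defined, $\varphi_i\ne f_n$ for all $i\le\boldsymbol B(f_n)$, and $\boldsymbol F(f_n)=\boldsymbol F(f_k)$ for some $k<n$.

For total $f_0,\dots,f_n$ it is expressed by a $\Sigma_2$ formula in $v_0,\dots,v_n$. Let $R$ be the disjunction of this formula with "$f_n$ is not total".

Suppose the hypotheses hold and no $v_n$ is caught. Each $f_n$ is total, since otherwise $R$ would hold and give $f_n\in V$. By (12), $f_n\in C$. Put $p_n=\boldsymbol F(f_n)$.

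No $f_n$ lies in $M(\boldsymbol B)$, for then $f_n\in V$ although (13) fails. Hence $f_n\in V$ iff $D_{p_n}$ is cofinite, a condition which depends only on $p_n$. On the other hand, by (13), $f_n\in V$ iff $p_n$ occurs among $p_0,\dots,p_{n-1}$. Comparing the first and second occurrence of a value, we see that no value can occur twice.

An injective sequence has $p_n\ge n$ for infinitely many $n$. For these, (12) gives $v_n>\beta(p_n)\ge\beta(n)$, a contradiction. ∎

*Parts* (a) *and* (b). We first show that no function $r\circ\lambda$ with recursive $r$ reduces $A$ to $\Omega V$. Suppose that one does. By (4), $A$ is complete for unions of a $\Sigma_2$ set and a $\Pi_2$ set. The recursion theorem therefore gives a recursive sequence $x_0,x_1,\dots$ such that, with $v_n=r(\lambda(x_n))$,
$$x_n\in A\iff\begin{cases}v_n\notin\Omega C&\text{if }v_n\text{ is caught},\\ R(v_0,\dots,v_n)&\text{otherwise.}\end{cases}$$
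The right side has the required form, by (10) and because $\emptyset'$ computes $\lambda$ and decides the case distinction. The left side is equivalent to $v_n\in\Omega V$. By (11), no $v_n$ is caught. This contradicts Lemma 4.

Taking the identity for $\lambda$ proves (a).

For (b), suppose $A=\mu^{-1}(\Omega U)$, with $\mu$ partial recursive in $\emptyset'$. The recursion theorem gives a recursive mapping $x\mapsto x'$ with
$$x'\in A\iff x\in A\ \text{ or }\ \mu(x')\text{ is undefined}.$$
As $\mu$ is defined on $A$, the value $\mu(x')$ is always defined. So $\lambda(x)=\mu(x')$ is total and reduces $A$ to $\Omega U$. Form $V$ for this $\lambda$. Minimality gives a recursive reduction $r$ of $\Omega U$ to $\Omega V$. Then $r\circ\lambda$ reduces $A$ to $\Omega V$, which we have excluded.

*Part* (c). Suppose $U$ is minimal and $\Omega U\equiv_1\Omega Z$. Let $r$ reduce $\Omega Z$ to $\Omega V$. Since $\Omega\mathrm{Bound}\le_1\Omega Z$, there is a recursive $q$ such that $R(v_0,\dots,v_n)$ holds iff $q(v_0,\dots,v_n)\in\Omega Z$.

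Given $x$, the recursion theorem yields, uniformly in $x$, a recursive sequence $x_0,x_1,\dots$ with the following property. Put $v_n=r(x_n)$. Then $\varphi_{x_n}$ switches from $\varphi_{q(v_0,\dots,v_n)}$ to $\varphi_x$ upon the event "some $v_j$ is caught".

If the event never occurred, we would have $v_n\in\Omega V$ iff $R(v_0,\dots,v_n)$ for all $n$, contrary to Lemma 4. So we can find a caught $v_j$ effectively from $x$. If $\varphi_x$ is total, then $\varphi_{x_j}$ is a total finite variant of it. By (11),
$$x\in\Omega Z\iff x\in\Theta N\ \&\ x_j\in\Omega Z\iff x\in\Theta N\ \&\ v_j\in\Omega C.$$
Now (4) and (10) give $\Omega Z\le_1\Omega\mathrm{Bound}$, a contradiction. ∎

Since $A\in\Sigma_3$, Theorem 4(b) shows that Conclusion 1(b) is false for $\mathrm{GN}^*$. It also has a consequence for the set of Example 2.

**Conclusion 3.** *If $V_0^*\subseteq V\in\mathrm{BC}^a$ for some $a\in N$, then every $\Sigma_3$ set is $\le_{\lim}\Omega V$, and $\emptyset'''\le_T\Omega V$. No superset of $V_0^*$ is minimal in $\mathrm{GN}^*$.*

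*Proof.* Let $V\subseteq\mathrm{BC}^a(G)$, and let $e$ code $(G,a)$. Let $S\in\Sigma_3$, with $y$ as in Section 2. By the recursion theorem there is a recursive function $c(n)$ such that the column with data $c(n)$, $e$ and $Y_u=D_{y(n)}$ has $\psi=\varphi_{c(n)}$ in Lemma 1(c).

This column is finite, since otherwise its limit would lie in $V_0^*-V$. Its function $g_0$ lies in $V_0^*$ if $n\in S$, and outside $V$ if $n\notin S$. A Gödel number of $g_0$ can be computed from $n$ with the help of $\emptyset'$. So $S\le_{\lim}\Omega V$ by a total function. Since $\Theta N\le_1\Omega V$, also $S\le_T\Omega V$. The last assertion follows from (1) and Theorem 4(b). ∎

Thus the spectrum separates the two types. For every $Z\subseteq\mathcal R$ closed under finite variants with $\Omega\mathrm{Bound}<_1\Omega Z\in\Sigma_3$, the degree of $\Omega Z$ lies in each $\mathrm{Sp}(\mathrm{BC}^a)$ and not in $\mathrm{Sp}(\mathrm{GN}^*)$. We have not obtained a description of all the individual 1-degrees in either spectrum.
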